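\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath}
\usepackage{amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SD}{\mathcal{S}_{\rm D}}
\newcommand{\STH}{\mathcal{S}_{\rm TH}}
\newcommand{\STTC}{\mathcal{S}_{\rm TTC}}
\newcommand{\vL}{v_{\rm L}}
\newcommand{\aL}{a_{\rm L}}
\newcommand{\vmax}{v_{\rm max}}
\newcommand{\Dst}{D_{\rm st}}
\newcommand{\Dsf}{D_{\rm sf}}
\newcommand{\Th}{T_{\rm h}}
\newcommand{\Tc}{T_{\rm c}}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\vb}{\bar{v}}

\title{\LARGE \bf
On the Safe Gains of Connected Cruise Control: \\
One Elementary Proof for Two Safety Charts
}
\author{Claude}
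\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Connected cruise control lets an automated vehicle follow a leader by responding to its distance, speed and acceleration.
Molnar, Orosz and Ames found gains for which this controller preserves a safe time headway, and gains for which it preserves a safe distance and time to conflict.
Their two theorems assume bounds on the speeds, on the range policy and, in the second case, on the leader's braking.
In this paper, we prove both theorems, under the same hypotheses, from a single inequality showing that a safety margin cannot decrease while it is negative.
The fundamental theorem of calculus then takes the place of Nagumo's theorem and of its extension to intersections of safe sets.
As a by-product, we weaken the gain condition of the second theorem when the speed gain exceeds the reciprocal of the safe time to conflict.
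\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Wireless communication gives a connected automated vehicle (CAV) access to data that its own sensors do not easily provide, such as the acceleration of the vehicle ahead.
{\em Connected cruise control (CCC)}~\cite{Ge2014} uses these data in a feedback law with a few gains.
Whether the CAV keeps enough room to its leader depends on how these gains are chosen.

Such questions are commonly studied with control barrier functions (CBFs)~\cite{Ames2017}, and the answers are displayed as {\em safety charts}~\cite{He2018} in the space of gains.
One tuning that is safe for time headway was noted in~\cite{Molnar2022}.
The main results of Molnar, Orosz and Ames~\cite[Theorems~3 and~4]{Molnar2023} give whole regions of safe gains, one for time headway and one for distance and time to conflict.
Their proofs check the direction of the flow on the boundary of the safe set and then invoke Nagumo's theorem~\cite{Nagumo1942}.
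The second proof also needs a variant of that theorem for extended CBFs~\cite{Xiao2019}.
CBF-based safety analysis has since been applied to CCC with several connected leaders~\cite{Chen2024a}, response lag~\cite{Chen2024b} and cooperating CAVs~\cite{Zhao2024}.

In this paper, we give one short proof of both theorems of~\cite{Molnar2023}, keeping their assumptions on speeds, range policy and leader braking.
It has two ingredients.
First, we write both safe sets in the same form, so that one estimate serves for both.
Second, we make this estimate at {\em unsafe} states instead of on the boundary.
There the distance is small, which bounds the desired speed from above and removes the distance from the calculation.
No invariance theorem is needed afterwards.

Several of the tools have precedents.
Testing the flow outside a set is a known route to invariance~\cite{Maghenem2019}, related to scalar comparison arguments~\cite{Konda2019}, and taking the minimum of two barrier functions is standard~\cite{Glotfelter2017}.
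Closest to our approach, Karafyllis, Theodosis and Papageorgiou~\cite{Karafyllis2020} describe a safe set through the positive part of the closing speed, as we do in Section~\ref{sec:TTC}, for a different controller without acceleration feedback.
Theodosis, Samii and Bekiaris-Liberis~\cite{Theodosis2026} avoid Nagumo's theorem for a linear time headway controller by estimating a sum of squared constraint violations.
Our contribution is the common estimate for CCC and the resulting proof.


\section{CONNECTED CRUISE CONTROL}
\label{sec:CCC}

We use the setting of~\cite{Molnar2023}.
A CAV with speed $v$ drives at distance $D$ behind a leader with speed $\vL$ and acceleration $\aL$.
Under CCC, the state ${x = (D,v,\vL)}$ obeys:
\begin{align}
\begin{split}
    \dot{D} & = \vL - v, \qquad \dot{v}_{\rm L} = \aL, \\
    \dot{v} & = A \big( V(D) - v \big) + B \big( W(\vL) - v \big) + C \aL - p(v),
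\end{split}
\label{eq:system}
\end{align}
with gains ${A,B,C \geq 0}$, resistance ${p(v) \geq 0}$, and the range and speed policies:
\begin{align}
\begin{split}
    V(D) & = \min\{\kappa(D-\Dst),\vmax\}, \\
    W(\vL) & = \min\{\vL,\vmax\}.
\end{split}
\label{eq:VW}
\end{align}
The constants ${\kappa>0}$, $\Dst$ and $\vmax$ are the slope of the range policy, the standstill distance and the speed limit.

Given a safe distance $\Dsf$ and times ${\Th,\Tc>0}$, three safe sets are of interest.
\begin{enumerate}[label=(\roman*)]
\item
{\em Distance:}
\begin{equation}
    \SD = \{x \in \R^3: D \geq \Dsf\}.
\end{equation}
\item
{\em Time headway:}
\begin{equation}
    \STH = \{x \in \R^3: D \geq \Dsf + \Th v\}.
\end{equation}
\item
{\em Time to conflict:}
\begin{equation}
    \STTC = \{x \in \R^3: D \geq \Dsf + \Tc (v-\vL)\}.
\end{equation}
\end{enumerate}

A {\em solution} is an absolutely continuous function $x(t)$ that satisfies~(\ref{eq:system}) almost everywhere on an interval $[0,T]$.
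This includes classical solutions and allows jumps in $\aL$.
System~(\ref{eq:system}) is {\em safe} w.r.t.~a set if every solution that starts in the set stays in it.
As in~\cite{Molnar2023}, the bounds on $v$, $\vL$ and $\aL$ in the theorems below are assumptions on the motion: we consider solutions that obey them on $[0,T]$ (almost everywhere, in the case of $\aL$).
Since $T$ is arbitrary, safety lasts as long as these bounds do, and for all ${t \geq 0}$ if they always hold.


\section{BARRIER FUNCTIONS}
\label{sec:barrier}

We only need the following familiar fact about a scalar function of time.

\begin{lemma} \label{lem:sign}
Let ${h: [0,T] \to \R}$ be absolutely continuous with ${h(0) \geq 0}$.
If ${\dot{h}(t) \geq 0}$ for almost every $t$ at which ${h(t)<0}$, then ${h \geq 0}$ on $[0,T]$.
\end{lemma}

\begin{proof}
Suppose ${h(t_1)<0}$, and let $t_0$ be the last time before $t_1$ with ${h(t_0) \geq 0}$.
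Then ${h<0}$ on $(t_0,t_1]$, so ${h(t_1) = h(t_0) + \int_{t_0}^{t_1} \dot{h} \, {\rm d}t \geq 0}$, a contradiction.
\end{proof}

Notice that the test is made where ${h<0}$.
A test at ${h=0}$ alone is passed by ${h(t)=-t^2}$, which does become negative.
Boundary tests therefore rely on further properties of the differential equation, while Lemma~\ref{lem:sign} does not.


\section{SAFE CONNECTED CRUISE CONTROL}
\label{sec:safeCCC}

We now state the two theorems.
Let ${\kb = 1/\Th}$ for time headway and ${\kb = 1/\Tc}$ for time to conflict, and put:
\begin{equation}
    \delta = \kappa(\Dst-\Dsf).
\end{equation}
In both cases we apply Lemma~\ref{lem:sign} to the safety margin:
\begin{equation}
    h = \kb (D-\Dsf) - (v-r),
\label{eq:h}
\end{equation}
where $r$ is a {\em reference speed} with ${r \leq v}$.
The joint proof is in the Appendix.

\subsection{Safe Time Headway}

For a CAV that does not reverse, we take ${r=0}$.
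Then ${r \leq v}$, and ${h \geq 0}$ is the definition of $\STH$.

\begin{theorem}[{\cite[Theorem~3]{Molnar2023}}] \label{theo:TH}
Let ${A,B \geq 0}$, ${C=0}$ and ${\kb = 1/\Th \geq \kappa}$.
System~(\ref{eq:system}) is safe w.r.t.~$\STH$ in each of the following cases:
\begin{itemize}
\item
${v \geq 0}$, ${\Dst \geq \Dsf}$ and ${B = \kb}$;
\item
${v,\vL \in [0,\vb]}$ for some ${\vb \geq 0}$, ${\Dst > \Dsf}$ and:
\begin{equation}
    A \geq |\kb-B| \, \vb / \delta.
\label{eq:TH}
\end{equation}
\end{itemize}
\end{theorem}

\subsection{Safe Distance and Time to Conflict}
\label{sec:TTC}

Here two constraints must hold together.
One choice of the reference speed captures both.

\begin{observation}
For ${r = \min\{v,\vL\}}$ we have ${r \leq v}$ and:
\begin{equation}
    h = \kb (D-\Dsf) + \min\{0,\vL-v\}.
\end{equation}
Hence ${h \geq 0}$ if and only if ${x \in \SD \cap \STTC}$.
\end{observation}

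Below, ${\gamma \in \mathcal{K}}$ means that $\gamma$ is continuous and strictly increasing with ${\gamma(0)=0}$.

\begin{theorem}[{\cite[Theorem~4]{Molnar2023}}] \label{theo:TTC}
Let ${A,B \geq 0}$, ${0 \leq C \leq 1}$, ${\kb = 1/\Tc \geq \kappa}$ and ${\Dst>\Dsf}$.
Assume ${v,\vL \in [0,\vb]}$ for some ${\vb \geq 0}$, and ${\aL \geq -\gamma(\vL)}$ for some ${\gamma \in \mathcal{K}}$.
System~(\ref{eq:system}) is safe w.r.t.~${\SD \cap \STTC}$ if:
\begin{multline}
    A \delta + \min\{0,B-\kb\} \vb \\
    + \min_{s \in [0,\vb]} \big[ (\kb-B+A) s - (1-C) \gamma(s) \big] \geq 0.
\label{eq:TTC}
\end{multline}
\end{theorem}

Our proof uses~(\ref{eq:TTC}) only while the CAV is faster than its leader.
In that situation a larger speed gain $B$ means harder braking, which leads to the following improvement.

\begin{corollary} \label{cor:largeB}
If ${B \geq \kb}$, Theorem~\ref{theo:TTC} remains true, with its other hypotheses unchanged, when~(\ref{eq:TTC}) is replaced by:
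\begin{equation}
    A (\delta + s) \geq (1-C) \gamma(s), \quad \forall s \in [0,\vb].
\label{eq:largeB}
\end{equation}
\end{corollary}

For ${B \geq \kb}$, condition~(\ref{eq:TTC}) is~(\ref{eq:largeB}) with the extra term ${(B-\kb)s}$ on the right.
Thus~(\ref{eq:largeB}) is weaker, and it places no upper bound on $B$.
For example, take the values of~\cite{Molnar2023} in SI units: ${\kb=\kappa=0.6}$, ${\delta=2.4}$, ${\vb=15}$ and ${\gamma(s)=\sqrt{20s}}$.
Since ${\delta+s \geq 2\sqrt{\delta s}}$, with equality at ${s=\delta}$, condition~(\ref{eq:largeB}) reads ${A \geq (1-C)\sqrt{25/12} \approx 1.44(1-C)}$.
The gains ${(A,B,C)=(1.5,2,0)}$ meet it, although they violate~(\ref{eq:TTC}), as ${s=15}$ shows.

\subsection{Comparison with the Boundary Approach}

The calculations in~\cite{Molnar2023} are short too, and they end in the same gain conditions.
The difference lies in what they rest on.
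In~\cite{Molnar2023}, each theorem is recast as a comparison between the CCC input and an auxiliary safe input, which is verified on the boundary.
Both estimates contain the term ${A(\kb-\kappa)(D-\Dsf)}$, whose sign is controlled by ${D \geq \Dsf}$.
For time to conflict, this inequality is itself part of the claim.
The check is therefore restricted to ${\partial \STTC \cap \SD}$, and a separate result~\cite[Corollary~2]{Molnar2023} deals with the other face of the safe set.
Finally, Nagumo's theorem is quoted for an autonomous Lipschitz system and the entire boundary, so it must be adapted to a time-varying $\aL$ and to restricted speeds.

These steps disappear in our proof.
Because ${v-r \geq 0}$, the implication~(\ref{eq:close}) below holds whatever the sign of ${D-\Dsf}$, so the two constraints are handled at once.
Because we follow one given solution, we need neither uniqueness of solutions nor continuity of $p$ or $\aL$.
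The Appendix and Lemma~\ref{lem:sign} make up the whole argument.


\section*{CONCLUSION}

In this paper, we derived the two safety theorems of~\cite{Molnar2023} from one estimate of a safety margin at unsafe states.
The two criteria differ only in the choice of a reference speed.
The same estimate weakens the gain condition for distance and time to conflict when ${B>1/\Tc}$.
The bounds on the speeds and on the leader's braking remain assumptions, and the model has no delay or lag.
It would be interesting to see whether a similar margin shortens the analysis of CCC with response lag.


\section*{APPENDIX}

\begin{proof}[Proof of Theorems~\ref{theo:TH} and~\ref{theo:TTC}]
Take a solution that starts in the safe set.
Define $h$ by~(\ref{eq:h}), with ${r=0}$ for Theorem~\ref{theo:TH} and ${r=\min\{v,\vL\}}$ for Theorem~\ref{theo:TTC}.
Then $r$ and $h$ are absolutely continuous, ${v-r \geq 0}$ and ${h(0) \geq 0}$.
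By Lemma~\ref{lem:sign}, it suffices to show that ${\dot{h} \geq 0}$ at almost every time at which ${h<0}$.
So fix ${t \in (0,T)}$ with ${h<0}$ at which $r$ is differentiable and~(\ref{eq:system}) and the assumed bounds hold.

Since ${h<0}$, ${0<\kappa \leq \kb}$ and ${v-r \geq 0}$, we have ${\kappa(D-\Dsf) \leq (\kappa/\kb)(v-r) \leq v-r}$, and therefore:
\begin{equation}
    V(D) - v \leq \kappa(D-\Dsf) - \delta - v \leq -(\delta + r).
\label{eq:close}
\end{equation}
Insert this, ${W(\vL) \leq \vL}$ and ${p(v) \geq 0}$ into ${\dot{h} = \kb(\vL-v) - \dot{v} + \dot{r}}$ to get:
\begin{equation}
    \dot{h} \geq A(\delta + r) + (B-\kb)(v-\vL) + \dot{r} - C \aL.
\label{eq:key}
\end{equation}

In Theorem~\ref{theo:TH}, ${r \equiv 0}$ and ${C=0}$, so~(\ref{eq:key}) gives ${\dot{h} \geq A\delta - |B-\kb|\,|v-\vL|}$.
This is nonnegative in the first case because ${B=\kb}$ and ${\delta \geq 0}$, and in the second by ${|v-\vL| \leq \vb}$ and~(\ref{eq:TH}).

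In Theorem~\ref{theo:TTC}, if ${v \leq \vL}$ at time $t$, the nonnegative function ${v-r}$ vanishes at $t$.
Its derivative is then zero, so ${\dot{h} = \kb(\vL-v) \geq 0}$.
If ${v>\vL}$, then ${r=\vL}$ near $t$, so ${\dot{r} - C\aL = (1-C)\aL \geq -(1-C)\gamma(\vL)}$, and~(\ref{eq:key}) gives:
\begin{equation}
    \dot{h} \geq A(\delta + \vL) + (B-\kb)(v-\vL) - (1-C)\gamma(\vL).
\label{eq:closing}
\end{equation}
As ${(B-\kb)v \geq \min\{0,B-\kb\}\vb}$, this is nonnegative by~(\ref{eq:TTC}) with ${s=\vL}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:largeB}]
Only the last sentence above changes.
For ${B \geq \kb}$ and ${v>\vL}$, the middle term of~(\ref{eq:closing}) is nonnegative, and the sum of the other two is nonnegative by~(\ref{eq:largeB}).
\end{proof}


\end{document}
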